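# On two-procedure stocks in the Monotone Structural Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small the stock of the Monotone Structural Evolution can be, if it is to serve all terminal costs, all initial states in a ball and all horizons up to a given one. The system is smooth and affine in control, the control set is a polytope with at least three vertices, and a rank and transversality assumption is made. We prove that two state feedbacks with Lipschitz constant $K$ reproduce all optimal costs to within $O(K^{-2/3})$, whatever the number of vertices. No order better than $K^{-1}$ is possible. For analytic systems in the plane, the order $K^{-1}$ is attained if and only if the trajectories of every three vertex controls form a hexagonal web. Otherwise the best error lies between constant multiples of $K^{-32/33}$ and $K^{-2/3}$.

**Keywords:** optimal control, monotone structural evolution, switched feedback, hexagonal webs

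## 1. Introduction

The Monotone Structural Evolution (MSE) builds controls from arcs of finitely many *control procedures*. Their set, the *stock*, is fixed before the computations begin. Korytowski and Szymkat (2016) study convergence of the method for procedures that are state feedbacks. Their Observations 9 and 10, which link the method with the maximum principle, require a procedure for every vertex of the control set. For a box in $R^m$ this means $2^m$ procedures.

If the procedures are constant, no vertex can be omitted without raising some optimal costs. A feedback, however, may take different vertex values at nearby states. We therefore ask how few feedbacks can replace the whole control set when the cost is not known in advance, and how steep they have to be.

Under Assumptions 1 and 2 below, two feedbacks suffice for any prescribed accuracy. More generally, $s\ge2$ feedbacks with Lipschitz constant $K$ give the accuracy $O(K^{-s/(s+1)})$, and the order $K^{-1}$ cannot be beaten if $s$ is less than the number of vertices (Theorem 1). For two feedbacks and analytic systems in the plane, we determine exactly when $K^{-1}$ is attained (Theorem 2). The criterion is a classical one from the geometry of webs (Blaschke and Bol, 1938). When it fails, we prove that the exponent is strictly worse, but we do not find its exact value.

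The closest earlier results known to us concern controllability. Heymann (1968) showed that a controllable linear system can be made controllable from a single input by feedback, and Tsinias and Kalouptsidis (1981) gave a nonlinear counterpart. Levitt and Sussmann (1975) proved that two vector fields are enough for controllability on a connected manifold. These results do not aim at preserving the control bounds together with the travel times, and so they do not preserve optimal costs. The relaxation theorem does preserve them, but it uses all the vertices.

Several ideas in the proofs are borrowed. The switching rule in Lemma 6 is a variant of sum-up rounding (Sager, Bock and Diehl, 2012). The principle that a curved web prevents three oscillations from resonating is due to Joly, Métivier and Rauch (1995), with a precursor in Bourgain (1988). Section 5 follows the plan of the quantitative version by Christ (2020): local Fourier analysis, followed by a sublevel set estimate. We give a complete argument, since our curves only approximate the leaves of the web and we want an explicit exponent. The comparison of two scales used there goes back to Roth (1972).

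Section 2 contains the definitions. The stock is constructed in Section 3 and the theorems are proved in Section 4, with one long proof deferred to Section 5. Two further examples and observations on the MSE algorithm close the paper.

Consider the system
$$\dot x=f(x,u)=f^0(x)+f^1(x)u,\quad t\in[0,T],\quad x(0)=x^0, \tag{1}$$
with $x(t)\in R^n$ and $f^0,f^1$ of class $C^\infty$. The controls are piecewise continuous, with values in a convex polytope $U\subset R^m$ with vertices $v_1,\dots,v_r$, $r\ge3$. The cost to be minimized is $Q(u)=q(x(T))$. We call $f_i=f(\cdot,v_i)$ the *vertex fields*.

## 2. Gain and loss of a stock

A *procedure* is a $C^1$ function $P:R^n\to U$, and a *stock* $\Xi$ is a finite nonempty set of procedures. A *decision* $\xi=(S,\tau)$ of length $N$ consists of a structure $S\in\Xi^N$ and nodes $0=\tau_0\le\dots\le\tau_N=T$. It induces the control $u_\xi(t)=S_i(x(t))$, $t\in[\tau_{i-1},\tau_i[$, and the cost $\Sigma(\xi)=Q(u_\xi)$.

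Fix a closed ball $X\subset R^n$ of positive radius and a number $T_*>0$. Two assumptions hold throughout the paper.

**Assumption 1.** *All trajectories of (1) starting in $X$ exist on $[0,T_*]$, and the closure $B$ of their union is compact.*

**Assumption 2.** *There is a smooth $2\times n$ matrix function $M$, defined near $B$, such that for every $x\in B$*

*(i) $\operatorname{rank}f^1(x)=m$,*

*(ii) the vectors $M(x)f_i(x)$, $i=1,\dots,r$, are pairwise linearly independent.*

For $n=2$, part (ii) says that the vertex fields are pairwise independent. In any dimension, Assumption 2 holds if $f^0$ and the columns of $f^1$ are linearly independent on $B$. Indeed, $M$ can then be chosen so that $Mf(x,u)=(1,h^\top u)$, with the numbers $h^\top v_i$ all different. In particular, if time is one of the state variables, (ii) follows from (i).

The *gain* of a stock is the largest Lipschitz constant of its procedures. Its *loss* is
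$$L(\Xi)=\sup\Big(\inf_\xi\Sigma(\xi)-\inf_uQ(u)\Big),$$
where the supremum is over all $x^0\in X$, $T\in\,]0,T_*]$ and $q\in C^1$ with $|\partial q|\le1$. Let $L_s(K)$ be the infimum of $L(\Xi)$ over stocks with at most $s$ procedures and gain at most $K$. By the relaxation theorem, $L_s(K)=0$ for $s\ge r$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $K$, on the stock, or on the small parameters introduced later. We denote by $V$ a bound for $|f(x,u)|$ when $u\in U$ and $\operatorname{dist}(x,B)\le1$, and by $\eta$ half of the least distance between two vertices.

A stock with a small loss must be able to imitate every vertex control.

**Lemma 1.** *Every interior point $z^0$ of $X$ has a neighborhood $W\subset X$ with the following property, for some $T_0>0$. If $L(\Xi)<\varepsilon$, then for all $x^0\in W$, $T\le T_0$ and $i$ there is a decision such that*
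$$\int_0^T|u_\xi(t)-v_i|\,dt\le C\varepsilon .$$

PROOF. As $v_i$ is a vertex and $f^1(z^0)$ is injective, there is a unit vector $p$ such that $p^\top f^1(x)(v-v_i)\ge c|v-v_i|$ for all $v\in U$ and all $x$ near $z^0$. Take $q(x)=p^\top x$. Let $x$ and $\bar x$ be produced by $u$ and $v_i$, and put $\Delta=\int_0^T|u-v_i|\,dt$. Gronwall's inequality gives $|x-\bar x|\le C\Delta$. For small $W$ and $T_0$,
$$Q(u)-Q(v_i)=\int_0^Tp^\top\big(f_i(x)-f_i(\bar x)+f^1(x)(u-v_i)\big)dt\ge(c-CT)\Delta\ge\tfrac12c\Delta .$$
Some decision has $\Sigma(\xi)<Q(v_i)+\varepsilon$, and the claim follows. ■

A single procedure induces only one control from a given state. Lemma 1, applied to two vertices, therefore gives $L_1(K)\ge c$ for all $K$. From now on, $2\le s<r$.

We need one more notion, for $n=2$. A triple of vertex fields is *hexagonal* at a point if, near that point, the three fields have smooth first integrals with nonzero gradients and with sum identically zero.

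To test this for $f_1,f_2,f_3$, take any first integrals $\varphi_1,\varphi_2,\varphi_3$ with nonzero gradients. Use $z_1=\varphi_1$ and $z_2=\varphi_2$ as coordinates, and write
$$\varphi_3=F(z_1,z_2),\qquad F_j=\partial_jF,\qquad \kappa=\log|F_1/F_2| . \tag{2}$$
The triple is hexagonal if and only if $\partial_1\partial_2\kappa\equiv0$ near the point. Indeed, differentiating $A_1(z_1)+A_2(z_2)+A_3(F)=0$ gives $F_1/F_2=A_1'/A_2'$. Conversely, if $F_1/F_2$ has this form, then $A_1(z_1)+A_2(z_2)$ is a first integral of $f_3$.

## 3. The basic construction and an expository example

EXAMPLE 1. Let $\dot x=u$ in $R^2$, with $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=(1,1)$. The vertex fields have the first integrals $\theta_1=x_2$, $\theta_2=-x_1$ and $\theta_3=x_1-x_2$. For a small $w>0$, consider the strips in which $\theta_i/w+\frac16$ is within $\frac1{15}$ of an integer, and call them lanes of type $i$.

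The three numbers $\theta_i/w+\frac16$ add up to $\frac12$, so no point lies in lanes of all three types. Two procedures are thus enough to offer the value $v_i$ on every lane of type $i$. The control $v_i$ keeps the state in its lane, and lanes of the other two types are crossed at time intervals of order $w$. A decision can turn at any of these crossings.

In general, first integrals with zero sum do not exist, and we use local approximations. Define $\omega_i(x)\in R^n$ by
$$\omega_i(x)^\top y=\det[\,M(x)f_i(x)\ \ M(x)y\,].$$
On $B$ we have $\omega_i^\top f_i=0$, and $|\omega_i^\top f_j|\ge c$ for $j\ne i$.

**Lemma 2.** *There are $\rho_0>0$ and $C_0\ge1$ with the following property. For every $z\in B$ and every set $I$ of $s+1$ indices, the fields $f_i$, $i\in I$, have first integrals $\theta_i$ on the ball $|x-z|\le\rho_0$, such that*

*(i) $|\partial\theta_i|+|\partial^2\theta_i|\le C_0$,*

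*(ii) $\partial\theta_i(z)=\mu_i\omega_i(z)$ with $C_0^{-1}\le|\mu_i|\le C_0$,*

*(iii) $\big|\sum_{i\in I}\theta_i(x)\big|\le C_0|x-z|^{s+1}$.*

*If $n=s=2$ and all triples are hexagonal at all points of $B$, the sum in (iii) can be made identically zero.*

PROOF. Let $I=\{1,\dots,s+1\}$. Put $\mu_3=1$, let $\mu_i$ for $i>3$ be a small positive constant, and determine $\mu_1,\mu_2$ from $\sum\mu_iM(z)f_i(z)=0$. By Assumption 2, all $|\mu_i|$ are bounded above and below, uniformly in $z$. Moreover, $\sum\mu_i\omega_i(z)=0$.

Let $H_d$ be the space of homogeneous polynomials of degree $d$ in $y\in R^n$. Let $H_{d,i}$ be the kernel in $H_d$ of differentiation in the constant direction $f_i(z)$. We claim that
$$H_d=H_{d,1}+\dots+H_{d,s+1}\quad\text{for }d\le s. \tag{3}$$
This is the classical apolarity argument. For the scalar product $(p,p')\mapsto(p(\partial)p')(0)$, the adjoint of that differentiation is multiplication by $f_i(z)^\top y$. A polynomial orthogonal to all $H_{d,i}$ is thus divisible by $s+1$ pairwise nonproportional linear forms, and so is zero. By continuity and compactness, the decomposition (3) can be made with bounds uniform in $z$.

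For $x$ near $z$, let $z+\pi_i(x)$ be the point where the local trajectory of $f_i$ through $x$ meets the hyperplane through $z$ orthogonal to $f_i(z)$. The derivative of $\pi_i$ at $z$ is the projection along $f_i(z)$. Hence, for $p\in H_{d,i}$, the function $p\circ\pi_i$ is a first integral of $f_i$, equal to $p(x-z)+O(|x-z|^{d+1})$.

Start with $\theta_i=\mu_i\omega_i(z)^\top\pi_i$, so that $\sum\theta_i=O(|x-z|^2)$. For $d=2,\dots,s$ in turn, write the Taylor term of degree $d$ of $\sum\theta_i$ as $\sum p_i$ with $p_i\in H_{d,i}$, and replace $\theta_i$ by $\theta_i-p_i\circ\pi_i$. This gives (i)–(iii).

In the hexagonal case, cover $B$ by finitely many neighborhoods from the definition. Property (ii) holds because both $\partial\theta_i$ and $\omega_i$ are nonzero and orthogonal to $f_i$. ■

We now construct the stock. It depends on two positive parameters $\rho$ and $w$, subject to
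$$\rho\le\varepsilon_0,\qquad w\le\varepsilon_0\rho,\qquad \Big|\sum_{i\in I}\theta_i(x)\Big|\le\frac w4\ \text{ for }|x-z|\le15\rho. \tag{4}$$
The last condition is required for all $z$ and $I$ in Lemma 2. The constant $\varepsilon_0\le\min(1,\rho_0/15)$ will be decreased finitely many times in Section 4.

Let $Z$ be a maximal $\rho$-separated subset of $B$. A *label* is a pair $(i,z)$ with $1\le i\le r$ and $z\in Z$. A *conflict* is a set of $s+1$ labels with different indices $i$, whose balls $|x-z|\le5\rho$ have a common point.

Each label belongs to a bounded number of conflicts. We can therefore color the conflicts with the numbers $0,\dots,J_0$, where $J_0$ depends only on $n,r,s$, so that conflicts sharing a label have different colors. Put
$$b=\frac1{5(s+1)},\qquad A=\frac{4C_0^2}b,\qquad w_e=A^{\operatorname{color}(e)}w .$$

For every conflict $e$, apply Lemma 2 to its indices, at the center of one of its balls. Denote the resulting functions and coefficients by $\theta_i^e$ and $\mu_i^e$, and put
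$$\vartheta_i^e=\frac{\theta_i^e}{w_e}+\frac1{2(s+1)} .$$
By (4), on all the balls of $e$,
$$\tfrac14\le\sum_i\vartheta_i^e\le\tfrac34 . \tag{5}$$
Let $\langle\cdot\rangle$ denote the distance to the nearest integer. The *lane* with label $(i,z)$ is the set
$$G_{i,z}=\{x:\ |x-z|\le4\rho,\ \ \langle\vartheta_i^e(x)\rangle\le b/2\ \text{ for every conflict }e\ni(i,z)\}.$$
A trajectory of $f_i$ that starts in $G_{i,z}$ stays there as long as $|x-z|\le4\rho$.

Put $a_{i,z}(x)=0$ for $|x-z|>5\rho$, and otherwise
$$a_{i,z}(x)=\Big(\min\Big\{1,\ 5-\frac{|x-z|}\rho,\ \min_{e\ni(i,z)}\Big(2-\frac2b\langle\vartheta_i^e(x)\rangle\Big)\Big\}\Big)_+ .$$
Let $a_i=\max_za_{i,z}$, and let $\zeta_1(x)\ge\dots\ge\zeta_s(x)$ be the $s$ largest of the numbers $i\,a_i(x)$, $i=1,\dots,r$. All these functions are Lipschitz with constant $C/w$. Convolution with a mollifier of radius $cw$ gives smooth functions $\tilde\zeta_l$ with $|\tilde\zeta_l-\zeta_l|\le\frac18$.

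Finally, fix a smooth curve $\Phi:R\to\bigcup_j[v_1,v_j]$ with bounded derivative, equal to $v_i$ on $[i-\frac14,i+\frac14]$ for every $i$. The stock is
$$\Xi=\{P_1,\dots,P_s\},\qquad P_l=\Phi\circ\tilde\zeta_l. \tag{6}$$

**Lemma 3.** *The stock (6) has gain at most $C/w$. For every $x\in G_{i,z}$, one of its procedures is identically $v_i$ on the ball of radius $cw$ about $x$.*

PROOF. The bound on the gain is immediate. Suppose that $s+1$ of the numbers $a_j(x)$ are positive. The labels realizing these maxima form a conflict $e$, and $\langle\vartheta_j^e(x)\rangle<b$ for all its indices. The sum in (5) is then within $\frac15$ of an integer, which is impossible.

Thus at most $s$ of the numbers $a_j(x)$ are positive. If $x\in G_{i,z}$, then $a_i(x)=1$, so $\zeta_l(x)=i$ for some $l\le s$. Consequently $|\tilde\zeta_l-i|\le\frac14$ on a ball of radius $cw$ about $x$. ■

## 4. On the loss of small stocks

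We first show that the lanes cannot be missed by a trajectory which moves across them.

**Lemma 4.** *Put $C_1=2C_0A^{J_0}$. For every $R>0$ the following holds if $\varepsilon_0$ is small enough. Let $x$ be a trajectory of (1) with $x(0)\in B$, and let $z\in Z$ satisfy $|x(0)-z|\le\rho$. If*
$$|\omega_i(x(0))^\top(x(t_1)-x(0))|\ge C_1w\quad\text{for some }t_1\in[0,Rw],$$
*then $x(t)\in G_{i,z}$ for some $t\in[0,t_1]$.*

PROOF. For small $\varepsilon_0$ we have $|x(t)-z|\le2\rho$ on $[0,t_1]$. Put $h(t)=\omega_i(x(0))^\top(x(t)-x(0))$. By Lemma 2 (i) and (ii), for every $e\ni(i,z)$,
$$\vartheta_i^e(x(t))=\vartheta_i^e(x(0))+\mu_i^eh(t)/w_e+O(R\rho).$$
We may assume that the error term is at most $b/4$.

The set
$$Y_e=\{h\in R:\ \langle\vartheta_i^e(x(0))+\mu_i^eh/w_e\rangle\le b/4\}$$
is periodic with period at most $C_0w_e$. Every interval of length $2C_0w_e$ therefore contains one of its components. These have length at least $bw_e/(2C_0)=2C_0w_e/A$.

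The conflicts containing $(i,z)$ have different colors. Taking them in order of decreasing color, we obtain nested components inside any interval of length $C_1w$. Such an interval thus meets $\bigcap_eY_e$. The range of $h$ contains such an interval, which proves the lemma. ■

**Lemma 5.** *There is a constant $C_2$ such that the following holds for small $\varepsilon_0$. If $x\in B$, $z\in Z$ and $|x-z|\le\rho$, then within time $C_2w$*

*(i) the trajectory of $f_j$ from $x$ meets $G_{i,z}$, for all $i\neq j$,*

*(ii) the trajectory from $x$ produced by the procedure $P_1$ meets $G_{1,z}\cup G_{2,z}$.*

PROOF. Part (i) follows from Lemma 4 and the inequality $|\omega_i^\top f_j|\ge c$.

For (ii), choose $C_3$ so that $|M(x)y|\ge C_3w$ implies $|\omega_i(x)^\top y|\ge C_1w$ for $i=1$ or $i=2$. By Lemma 4, it is enough to find $R$ such that, for all small $\varepsilon_0$, the quantity $|M(x)(x(t)-x)|$ reaches $C_3w$ within time $Rw$.

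Suppose there is no such $R$. Then there are stocks (6) with $\rho_k\to0$ and $w_k/\rho_k\to0$, and points $x_k\to\bar x$ in $B$, for which this quantity stays below $C_3w_k$ up to time $kw_k$. Let $P_1^k$ be the first procedure of the $k$th stock. The fields
$$g_k(y)=f\big(x_k+w_ky,\ P_1^k(x_k+w_ky)\big)$$
are uniformly bounded and uniformly Lipschitz on bounded sets. A subsequence converges locally uniformly to a Lipschitz field $g$ with values in $\bigcup_j[f_1(\bar x),f_j(\bar x)]$.

Let $M(\bar x)y'=0$, so that $\omega_i(\bar x)^\top y'=0$ for all $i$. By Lemma 2 and the definition of $a_{i,z}$,
$$a_{i,z}(x_k+w_k(y+y'))-a_{i,z}(x_k+w_ky)=O(\rho_k+w_k/\rho_k+|x_k-\bar x|),$$
uniformly in the label and in bounded $y$. This estimate passes to $a_i$, $\zeta_1$, $\tilde\zeta_1$ and $P_1^k$. Hence $g(y+y')=g(y)$.

It follows that $M(\bar x)g(y)=\tilde g(M(\bar x)y)$ for a Lipschitz field $\tilde g$ on $R^2$. By Assumption 2 (ii), $\tilde g$ has no zeros. On the other hand, the rescaled trajectories converge, and so the forward orbit of $\tilde g$ from the origin stays in the disc of radius $C_3$. By the Poincaré–Bendixson theorem, and because a closed orbit encloses an equilibrium, $\tilde g$ has a zero. This is a contradiction. ■

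**Lemma 6.** *Let (4) hold with $\varepsilon_0$ small enough. For every trajectory $\bar x$ of (1) with $x^0\in X$ and $T\le T_*$, the stock (6) admits a decision of length at most $C/w$ whose trajectory $x$ starts at $x^0$ and satisfies $\|x-\bar x\|_\infty\le Cw/\rho$.*

PROOF. Write the control producing $\bar x$ as $\bar u=\sum\alpha_iv_i$, with measurable $\alpha_i\ge0$ and $\sum\alpha_i=1$. The construction below is stopped when time $T$ is reached.

Apply $P_1$ until a time $t_*\le C_2w$ at which the state is in a lane and within $2\rho$ of its center (Lemma 5 (ii)). From then on, the control $u$ takes only vertex values. Define the *deficits*
$$d_i(t)=\int_{t_*}^t\big(\alpha_i-\mathbf 1_{\{u=v_i\}}\big)dt' .$$
Their sum is zero. The deficit of the vertex in use does not increase, and the others do not decrease.

The motion consists of *rides*. A ride begins at a time $t_0$ with $x(t_0)\in G_{j,z}$ and $|x(t_0)-z|\le2\rho$, and it uses $u=v_j$. Let $t_1$ be the first time $t\ge t_0+w$ at which $d_j(t)\le0$ or $t=t_0+\rho/V$. Choose an index $i\ne j$ with the largest $d_i(t_1)$, and $z'\in Z$ with $|x(t_1)-z'|\le\rho$. Keep $u=v_j$ until the state is in $G_{i,z'}$, where the next ride begins.

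By Lemma 5 (i), this last stage takes at most $C_2w\le\rho/V$. The next ride thus begins within $2\rho$ of $z'$. The whole ride lasts at most $2\rho/V$, so it stays in $G_{j,z}$. By Lemma 3, each of its subintervals of length at most $cw/V$ is realized by a single procedure. As every complete ride lasts at least $w$, we obtain a decision of length at most $C/w$.

Put $\Delta=(1+C_2)w$. Throughout a ride,
$$d_j\ge\min(d_j(t_0),0)-\Delta .$$
Call the ride *long* if $d_j(t_1)>0$. There are at most $VT_*/\rho$ long rides. If a ride is not long, then $d_i(t_1)\ge0$, and the next ride begins with a nonnegative deficit of its own vertex. By induction, all deficits are at least $-(k+1)\Delta$, where $k$ is the number of long rides already completed. Since their sum is zero, $|d_i|\le Cw/\rho$.

Finally, for $t\ge t_*$,
$$\bar x(t)-x(t)=\bar x(t_*)-x(t_*)+\int_{t_*}^t\big(f(\bar x,\bar u)-f(x,\bar u)\big)dt'+\sum_i\int_{t_*}^t\dot d_i\,f_i(x)\,dt' .$$
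On $[0,t_*]$ we have $|\bar x-x|\le Cw$. The last sum is $O(w/\rho)$, by integration by parts. Gronwall's inequality completes the proof. ■

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $2\le s<r$. Then for all $K\ge1$*
$$cK^{-1}\le L_s(K)\le CK^{-s/(s+1)} .$$
*The upper bound is achieved by a stock which approximates every trajectory from $X$ uniformly on $[0,T_*]$ with that accuracy, by a decision of length at most $CK$.*

PROOF. For the upper bound it is enough to consider large $K$. Take $w=C/K$, so that the gain in Lemma 3 is at most $K$, and $\rho=cw^{1/(s+1)}$. By Lemma 2 (iii), conditions (4) hold, and Lemma 6 gives the claim.

For the lower bound, let $\Xi$ have fewer than $r$ procedures and gain at most $K$, and let $x^0$ be the center of $X$. Some vertex $v_i$ is at a distance at least $\eta$ from all the values $P(x^0)$, $P\in\Xi$. Every decision then satisfies $|u_\xi(t)-v_i|\ge\eta/2$ for $t\le\min(T_0,\eta/(2VK))$. Lemma 1 yields $L(\Xi)\ge c/K$. ■

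The next lemma shows that the lower bound of Theorem 1 is not always attained. Its proof occupies Section 5.

**Lemma 7.** *Let $n=2$, and suppose that the function $\kappa$ in (2) satisfies $\partial_1\partial_2\kappa\neq0$ at an interior point of $X$. Then $L_2(K)\ge cK^{-32/33}$ for all $K\ge1$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n=2$ and $K\ge1$.*

*(i) If every triple of vertex fields is hexagonal at every point of $B$, then*
$$cK^{-1}\le L_2(K)\le CK^{-1}.$$

*(ii) If some triple is not hexagonal at some interior point of $X$, then*
$$cK^{-32/33}\le L_2(K)\le CK^{-2/3}.$$

*If $f^0$ and $f^1$ are analytic, exactly one of these two cases occurs.*

PROOF. In case (i), the last statement of Lemma 2 allows us to take $\rho=\varepsilon_0$ and $w=C/K$ in (4), for large $K$. Lemma 6 then gives the upper bound. In case (ii), $\partial_1\partial_2\kappa$ is nonzero at some interior point of $X$, and Lemma 7 gives the lower bound. The two remaining bounds come from Theorem 1.

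For analytic data, $\kappa$ can be taken analytic. The set of points at which a given triple is hexagonal is then both open and closed in $B$. Since $B$ is connected, this set is either $B$ or empty. ■

## 5. Proof of Lemma 7

A small loss forces three dense families of approximate vertex trajectories, and two procedures cannot serve all three families at one place. We shall show that this makes $\kappa$ nearly a difference of a function of $z_1$ and a function of $z_2$, on too large a set.

Let $z^0$ be the point in the lemma. For $i=1,2,3$, complete $\varphi_i$ to a chart $(t_i,\varphi_i)$ centered at $z^0$, in which $f_i=\partial/\partial t_i$. Fix $T\le T_0/2$ so small that the points with $t_i=-T$, $|\varphi_i|\le T$ lie in the set $W$ of Lemma 1, and all trajectories of duration $2T$ from these points stay well inside the charts. We identify points with their coordinates $z=(z_1,z_2)$ from (2). Fix a small square $\Omega$ about $z^0$ on which
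$$|t_i|\le T/2,\qquad |\varphi_i|\le T/2,\qquad |\partial_1\partial_2\kappa|\ge c .$$

Since $L_2$ is nonincreasing, we may assume that $K$ is large. Let $\Xi$ have at most two procedures and gain at most $K$, and put $w=1/K$. It suffices to prove that $\varepsilon\ge cK^{-32/33}$ whenever
$$\max(L(\Xi),w)<\varepsilon\le K^{-9/10}.$$

Put $\delta=C\varepsilon$ with a large $C$, and $\Lambda=\delta/w\ge2$. For every integer $k$ with $|k\delta|\le T$, Lemma 1 gives a trajectory $x_{ik}$ induced by a decision and starting at $(t_i,\varphi_i)=(-T,k\delta)$. We parameterize it by $t\in[-T,T]$. Denote its control by $u_{ik}$, and put $g_{ik}=|u_{ik}-v_i|$ and $y_{ik}=\varphi_i(x_{ik})$. Then $|\dot y_{ik}|\le Cg_{ik}$ and, by the choice of $\delta$,
$$\int_{-T}^Tg_{ik}\,dt\le\delta,\qquad\int_{-T}^T|\dot y_{ik}|\,dt\le\frac\delta4,\qquad|t_i(x_{ik}(t))-t|\le\delta. \tag{7}$$
In particular, $|y_{ik}(t)-k\delta|\le\delta/4$.

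**Step 1. Near many points, the three families have no triple crossings.**

Let $\ell=c_2\sqrt w$. The small constants $c_1$ and $c_2$ will be chosen in this order. Note that $\delta/\ell\to0$ as $K\to\infty$. For $z\in\Omega$ define
$$I_i(z)=\{k:|k\delta-z_i|\le\ell\},\ \ i=1,2,\qquad I_3(z)=\{k:|k\delta-F(z)|\le C_4\ell\},$$
where $C_4=1+2\max_\Omega(|F_1|+|F_2|)$. For $\mathbf k=(k_1,k_2,k_3)\in I_1\times I_2\times I_3$, put
$$p_{ik}=y_{ik}(t_i(z))-\varphi_i(z),\qquad \Delta_{\mathbf k}=F_1(z)p_{1k_1}+F_2(z)p_{2k_2}-p_{3k_3}.$$

With a large constant $C_5$, call $z$ *good* if
$$\int_{|t-t_i(z)|\le C_5\ell}g_{ik}\,dt\le c_1w\quad\text{for all }i\text{ and all }k\in I_i(z). \tag{8}$$
For given $i$, $k$ and $t$, the points $z$ with $k\in I_i(z)$ and $|t-t_i(z)|\le C_5\ell$ fill an area at most $C\ell^2$. Also, $\sum_{i,k}\int g_{ik}\,dt\le C$ by (7). By Markov's inequality, the points that are not good have area at most $Cc_2^2/c_1$. For small $c_2$, at least half of $\Omega$ is good.

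We claim that at a good point
$$|\Delta_{\mathbf k}|\ge c_1w\quad\text{for every }\mathbf k. \tag{9}$$
Suppose this fails for some $\mathbf k$, and let $\hat z=(z_1+p_{1k_1},\,z_2+p_{2k_2})$. By Taylor's formula, for small $c_2$,
$$|\varphi_i(\hat z)-y_{ik_i}(t_i(z))|\le c_1w+C\ell^2\le2c_1w,\qquad i=1,2,3.$$

Fix $i$. By (7), there is a time $t$ with $t_i(x_{ik_i}(t))=t_i(\hat z)$, and $|t-t_i(z)|\le C_5\ell/2$ if $C_5$ is large. By (8), the point $x_{ik_i}(t)$ is within $Cc_1w$ of $\hat z$. Again by (8), $g_{ik_i}(t')\le\eta/2$ for some $t'\in[t,t+4c_1w/\eta]$. The procedure $P$ active at time $t'$ then satisfies
$$|P(\hat z)-v_i|\le\eta/2+CKc_1w<\eta,$$
provided $c_1$ is small. This holds for three different vertices, while there are only two procedures. The contradiction proves (9).

From now on, $c_1\le1$ and $c_2$ are fixed.

**Step 2. At a good point, the first two families resonate.**

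We use the inequality of Montgomery and Vaughan (1974): if the real numbers $p_k$ are $d$-separated, then
$$\int_{-R}^R\Big|\sum_kb_ke^{\mathrm i\lambda p_k}\Big|^2d\lambda\le\Big(2R+\frac{2\pi}d\Big)\sum_k|b_k|^2. \tag{10}$$
Fix a good $z$ and put
$$E_i(\lambda)=\frac\delta\ell\sum_{k\in I_i(z)}e^{\mathrm i\lambda p_{ik}} .$$
The number of terms is comparable to $\ell/\delta$, and the $p_{ik}$ are $\delta/2$-separated. Hence
$$|E_i|\le C,\qquad\int_{-R}^R|E_i|^2d\lambda\le\frac{C(R\delta+1)}\ell. \tag{11}$$

Consider the kernels
$$\chi_+(t)=\frac1\pi\Big(\frac{\sin t}t\Big)^2,\qquad\chi_-(t)=\frac6\pi(1-t^2)\Big(\frac{\sin t}t\Big)^4 .$$
Both have integral 1. Their Fourier transforms are continuous, equal to 1 at the origin, and supported in $[-4,4]$. For either kernel and any $h>0$,
$$\mathcal I(\chi,h):=\Big(\frac\delta\ell\Big)^3\sum_{\mathbf k}\frac1h\chi\Big(\frac{\Delta_{\mathbf k}}h\Big)=\frac1{2\pi}\int\hat\chi(h\lambda)E_1(F_1\lambda)E_2(F_2\lambda)\overline{E_3(\lambda)}\,d\lambda,$$
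where $F_j=F_j(z)$.

For each pair $(k_1,k_2)$ there is $k_3\in I_3(z)$ with $|\Delta_{\mathbf k}|\le\delta$. Therefore $\mathcal I(\chi_+,\delta)\ge c/\ell$. On the other hand, (9) gives $\mathcal I(\chi_-,c_1w)\le0$. Subtracting, we obtain
$$\int\big|\hat\chi_+(\delta\lambda)-\hat\chi_-(c_1w\lambda)\big|\,\big|E_1(F_1\lambda)E_2(F_2\lambda)E_3(\lambda)\big|\,d\lambda\ge\frac c\ell. \tag{12}$$

The first factor is bounded and vanishes for $|\lambda|>C/w$. On $|\lambda|\le c_3/\delta$ it is as small as we wish, if $c_3$ is small. By (11) and the Cauchy–Schwarz inequality, that interval then contributes at most a quarter of the right-hand side of (12).

In the same way, the set where $|E_1(F_1\lambda)|<c_4/\Lambda$ or $|E_2(F_2\lambda)|<c_4/\Lambda$ contributes at most $C(c_4/\Lambda)(\Lambda/\ell)$. For small $c_4$, this too is at most a quarter.

Some $\lambda$ with $|\lambda|\le C/w$ thus lies outside both sets. The numbers $\lambda_i=|F_i\lambda|$, $i=1,2$, satisfy
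$$\frac c\delta\le\lambda_i\le\frac Cw,\qquad|E_i(\lambda_i)|\ge\frac{c_4}\Lambda,\qquad\kappa(z)=\log\lambda_1-\log\lambda_2. \tag{13}$$

**Step 3. The frequency $\lambda_i$ is close to a short list that depends only on $z_i$.**

Fix $i\in\{1,2\}$ and $z_i$. This fixes the set $I_i$. Let $k_0$ be its least element, and put
$$E(t,\lambda)=\frac\delta\ell\sum_{k\in I_i}e^{\mathrm i\lambda(y_{ik}(t)-k_0\delta)} .$$
Then $|E_i(\lambda)|=|E(t_i(z),\lambda)|$. We consider only $\lambda$ in the range given in (13). There
$$|\partial_tE|\le\frac Cw\,\frac\delta\ell\sum_{k\in I_i}|\dot y_{ik}(t)| .$$
The right-hand side does not depend on $\lambda$, and by (7) its integral over $[-T,T]$ is at most $C\Lambda$. We can therefore choose at most $C\Lambda^2$ sample times with the following property: for every $t$ there is a sample time $t'$ such that $|E(t,\cdot)-E(t',\cdot)|\le c_4/(2\Lambda)$.

For each sample time $t'$, take a maximal $1/\ell$-separated set of frequencies at which $|E(t',\lambda)|\ge c_4/(2\Lambda)$. At each of them,
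$$|E(t',\lambda)|^2\le2\int_{|\lambda'-\lambda|\le1/(2\ell)}\big(\ell|E(t',\lambda')|^2+\ell^{-1}|\partial_\lambda E(t',\lambda')|^2\big)d\lambda' .$$
We have $|y_{ik}-k_0\delta|\le C\ell$. By (10), applied to $E$ and to $\partial_\lambda E$, the right-hand sides add up to at most $C\Lambda$. The set thus has at most $C\Lambda^3$ elements.

Collect the logarithms of these frequencies over all sample times. Padding the list if necessary, we obtain step functions $\beta_{ij}(z_i)$, $j=1,\dots,J$, where $J=\lceil C\Lambda^5\rceil$. Each $\lambda_i$ in (13) is within $1/\ell$ of a listed frequency, and both are at least $c/\delta$. Hence, for every good $z$ there are $j'$ and $j$ such that
$$|\kappa(z)-\beta_{1j'}(z_1)+\beta_{2j}(z_2)|\le\nu,\qquad\nu=\frac{C\delta}\ell\le C\Lambda K^{-1/2}. \tag{14}$$

**Step 4. The lists cannot be short.**

For a good $z$, let $j(z)$ be the least $j$ for which (14) holds with some $j'$. Consider the triples $(z_1,z_1',z_2)$ such that $(z_1,z_2)$ and $(z_1',z_2)$ are both good and have the same index $j$. By the Cauchy–Schwarz inequality, these triples have measure at least $c/J$. This remains true, with a smaller $c$, after discarding those with $|z_1-z_1'|\le c_5/J$, where $c_5$ is small.

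Fix $z_1$ and $z_1'$. For the triples under consideration, (14) shows that
$$\kappa(z_1,z_2)-\kappa(z_1',z_2)$$
is within $2\nu$ of one of the $J^2$ numbers $\beta_{1j'}(z_1)-\beta_{1j''}(z_1')$. As a function of $z_2$, this difference is monotone, with derivative at least $c|z_1-z_1'|$ in absolute value. The admissible $z_2$ therefore have measure at most $CJ^2\nu/|z_1-z_1'|$.

Integration over $z_1$ and $z_1'$ gives $c/J\le CJ^2\nu\log J$. By (14),
$$K^{1/2}\le C\Lambda^{16}\log\Lambda\le C\Lambda^{33/2}.$$
Thus $\Lambda\ge cK^{1/33}$, that is, $\varepsilon\ge cK^{-32/33}$. ■

## 6. Further examples

Both cases of Theorem 2 occur for linear systems. In the two examples below, $U=[0,1]^2$. We take $X$ and $T_*$ so that $B$ meets none of the six lines through two vertices of $U$. Assumption 2 then holds.

EXAMPLE 2 (two first order lags). Let $\dot x=u-x$, so that $f_i=v_i-x$. Take any three vertices, number them 1, 2, 3, and put $D_{ij}=\det[f_i\ f_j]$. Along the trajectories of both $f_i$ and $f_j$ we have $\dot D_{ij}=-D_{ij}$. Hence
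$$\theta_1=\log|D_{12}/D_{13}|,\qquad\theta_2=\log|D_{23}/D_{12}|,\qquad\theta_3=\log|D_{13}/D_{23}|$$
are first integrals with zero sum. The gradient of $\theta_1$ is nonzero, since $D_{12}$ and $D_{13}$ are independent linear functions of $x-v_1$. The same argument applies to $\theta_2$ and $\theta_3$. Thus $L_2(K)$ is of exact order $K^{-1}$.

EXAMPLE 3 (harmonic oscillator). Let $\dot x_1=u_2-x_2$ and $\dot x_2=x_1-u_1$. The vertex fields have the first integrals $\varphi_i=|x-v_i|^2$. For $v_1=(0,0)$, $v_2=(1,0)$ and $v_3=(0,1)$, we find
$$F_1=\frac{x_1+x_2-1}{x_2},\qquad F_2=-\frac{x_1}{x_2},\qquad\kappa=\log|x_1+x_2-1|-\log|x_1| .$$
Written in the variables $x$, the operators $\partial_1$ and $\partial_2$ of (2) have rational coefficients, regular for $x_2\neq0$. Since $x_1=(z_1-z_2+1)/2$, we have $\partial_1\partial_2\log|x_1|=1/(4x_1^2)$.

The rational function $\partial_1\partial_2\kappa$ therefore has a pole along $x_1=0$, and so it vanishes on no open set. Thus $L_2(K)\ge cK^{-32/33}$, and no choice of two procedures achieves the order of Example 2.

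## 7. Observations on the MSE with a small stock

Theorems 1 and 2 concern the optimal value of the induced problem. They do not say that an MSE algorithm finds it. We finish with two observations on that point, for problems with $x^0\in X$, $T\le T_*$ and $|\partial q|\le1$.

Algorithm 1 of Korytowski and Szymkat (2016) produces decisions $\xi^k$ with strictly decreasing costs and without equal adjacent procedures. Its Step 1 is *complete* if the nodes of $\xi^k$ minimize the cost for its structure.

**Observation 1.** *Let the stock be that of Theorem 1 with $s=2$, and let Step 1 be complete for every $k$. There is a constant $C_6$ such that every $\xi^k$ of length at least $C_6K$ satisfies*
$$\Sigma(\xi^k)\le\inf Q+CK^{-2/3}.$$
*If the algorithm is infinite, this inequality holds for all large $k$.*

PROOF. The structure of $\xi^k$ alternates between the two procedures. It contains, as a subsequence, every structure of at most half its length. Arcs of zero length are allowed, so the first claim follows from completeness and Theorem 1. No structure can occur twice, and so the lengths in an infinite run tend to infinity. ■

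The algorithm may, however, stop earlier at a stationary decision. A decision consisting of one arc of a procedure $P$ is stationary if
$$\psi(t)^\top f^1(x(t))\big(P(x(t))-P'(x(t))\big)\ge0\quad\text{for all }P'\in\Xi,\ t\in[0,T], \tag{15}$$
where $\psi$ is the adjoint of the closed loop system, with $\psi(T)=-\partial q(x(T))$.

**Observation 2.** *For every stock with fewer than $r$ procedures, there is a problem with a linear cost and a stationary decision whose control violates the maximum principle.*

PROOF. Choose $x^0$ in the interior of $X$ so that any two procedures either differ at $x^0$ or coincide near it. Such points are dense. Some vertex $v_i$ is not among the values $P(x^0)$.

By Assumption 2 (i), there is a unit vector $p$ such that the function $v\mapsto p^\top f^1(x^0)v$ has $v_i$ as its only minimizer on $U$, and separates the distinct values $P(x^0)$. Let $P$ be a procedure whose value at $x^0$ makes this function least. Take $q(x)=p^\top x$ and the decision consisting of one arc of $P$.

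Both $\psi$ and the adjoint of the maximum principle are equal to $-p+O(T)$. For small $T$, condition (15) therefore holds, while $v_i$ gives a strictly larger value of the Pontryagin function than $P(x(t))$. ■

Under Assumptions 1 and 2, then, two procedures suffice to approximate all optimal costs, whereas at least $r$ are needed if stationarity is to imply the maximum principle for every cost and initial state.
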